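# When Logarithm-Exponential Smoothing Finds Global Minimizers: A Classification of Shift-Invariant Classes of Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which classes of mathematical programs with complementarity constraints the KKT points of the Chen–Wan partial smoothing accumulate only at global minimizers. A class consists of all problems assembled from a library of $C^\infty$ functions, with arbitrary placement of variables and arbitrary shifts. Bounds and difference constraints are included, and the two functions of each complementarity pair in the library have independent gradients. We prove that global convergence forces all feasible sets of the class to be connected, and we classify the classes with this property. Up to reflection, either one substitution $x_i\mapsto(e^{\kappa x_i}-1)/\kappa$ makes every constraint set convex, or every constraint set is closed under the componentwise maximum and has this convexity between comparable points. In the second case $\kappa$ may be infinite. Complementarity constraints occur only in that case, in explicit forms. If no partial derivative of the library's objective and inequality functions vanishes, then connectedness together with a one-variable condition is necessary and sufficient for global convergence. For affine data, the criterion is a test on the coefficients.

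## 1. Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad G(x)\ge0,\quad H(x)\ge 0,\quad G(x)^TH(x)=0, \tag{1}$$

where the data are smooth and an equation is written as two inequalities. Such problems arise in design, economics and hierarchical games [1]. They are commonly solved by smoothing [2] or relaxation [3–5].

Chen and Wan [6] smooth only the last constraint of (1). For $\varepsilon>0$ they solve

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad G(x)\ge0,\quad H(x)\ge0,\quad \phi_\varepsilon(G_i(x),H_i(x))\le0\ \text{ for all } i, \tag{2}$$

where $\phi_\varepsilon(a,b)=-\varepsilon\ln(e^{-a/\varepsilon}+e^{-b/\varepsilon})$. Their aim is convergence to an optimal solution of (1). Their theorem gives M-stationary limits, under a cone-continuity property and a hypothesis that makes the multipliers of the smoothed constraints vanish. Recent methods reach M-, S- or B-stationary points [7–9]. None of these properties implies optimality, so it remains to ask when the original aim can be achieved.

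We study this question for classes of problems. As in disciplined convex programming [10], a modeler has a library of functions and may apply them to any variables, here with arbitrary shifts (Definition 1). We prove three results.

1. If the method is globally convergent on a class, then every feasible set in the class is connected (Theorem 12).
2. All feasible sets are connected if and only if, up to reflection, the library belongs to one of two one-parameter families defined by logarithm-exponential means (Theorem 11). Objective and inequality functions may be arbitrary $C^\infty$ functions.
3. If these functions have nowhere vanishing partial derivatives, then connectedness and the one-variable condition (4) characterize global convergence (Theorem 14). The instances need no constraint qualification.

The second result also covers ordinary nonlinear programs. Thus, for any smooth shift-invariant class containing bounds and difference constraints, optimality of all KKT points forces a logarithm-exponential convexity, with ordinary convexity as the case $\kappa=0$.

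The structures in the classification have predecessors. Convexity under generalized means is studied in [11], and Nagumo [12] showed that the arithmetic and logarithm-exponential means are the only quasi-arithmetic means commuting with shifts. Their limits give tropical convexity [13–15]. Max-closed constraints appear in [16] and order-concave maps in [17]. What is new, to our knowledge, is that there are no other cases, although no mean or change of variables is assumed. Invexity [18] characterizes single problems whose KKT points are optimal, but leaves its kernel arbitrary. The closest classifications we know concern finite domains, such as the Boolean connectivity dichotomy [19].

Our proof borrows the indicator problem of constraint satisfaction [20], the use of polymorphisms to contract solution spaces [21], and the invariant Hahn–Banach argument [22].

Section 2 defines the classes and constructs a connected family of means. Section 3 contains the classification, the convergence theory and an exact algorithm for max-plus problems. Examples follow in Section 4, and Section 5 concludes.

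We write $x\vee y$ and $x\wedge y$ for the componentwise maximum and minimum, $e_i$ for unit vectors, and $\mathbf 1$ for the vector of ones. Scalar functions act on vectors componentwise. Points are *comparable* if $x\le y$ or $y\le x$. We set $x_0=0$, and regard the empty set as connected.

## 2. Preliminaries and a New Family of Means

We first fix the classes of problems.

**Definition 1.** An *atom* is a function $g\in C^\infty(R^k)$. A *pair* consists of $G,H\in C^\infty(R^k)$ whose gradients are linearly independent everywhere. A *library* is any set of atoms and pairs, with varying $k$, that contains the atoms $x_1$, $-x_1$ and $x_1-x_2$.

A *copy* of $g$ is a function
$$g(x_{i_1}+a_1,\dots,x_{i_k}+a_k)+r,$$
with arbitrary constants and possibly repeated indices. A copy of a pair uses one substitution and two additive constants. An *instance* is a problem (1) whose objective and inequality functions are copies of atoms and whose complementarity functions are copies of pairs.

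The *basic sets* are the sets $\{g\le r\}$ and $\{\min(G-r,H-r')=0\}$. *Reflection* replaces $x$ by $-x$ in every member of the library.

**Definition 2.** A library is *connected* if every instance has a connected feasible set. It is *globally convergent* if, for every instance and all KKT points $x^k$ of (2) with parameters $\varepsilon_k\downarrow0$, every accumulation point of $\{x^k\}$ is a global minimizer of (1).

**Definition 3.** For $\kappa\in R$, the *$\kappa$-segment* from $x$ to $y$ is
$$z(t)=\frac1\kappa\ln\big((1-t)e^{\kappa x}+te^{\kappa y}\big),\qquad 0\le t\le1, \tag{3}$$
read as the straight segment if $\kappa=0$. For $x\le y$, the $(+\infty)$-segment is $\{x\vee(y-t\mathbf 1):t\ge0\}$, and the $(-\infty)$-segment is $\{y\wedge(x+t\mathbf 1):t\ge0\}$.

For finite $\kappa$, a set is *$\kappa$-convex* if it contains the $\kappa$-segment between any two of its points. For $\kappa\in[-\infty,\infty]$, it is *upper $\kappa$-convex* if it is closed under $\vee$ and contains the $\kappa$-segment between any two of its points that are comparable.

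We will also use the following condition on an atom:
$$b\in\{0,1\}^k,\quad \nabla g(x)^Tb=0\quad\Longrightarrow\quad g(x+tb)\ge g(x)\ \text{ for all } t\in R. \tag{4}$$
Affine atoms satisfy it.

The next lemma follows by direct calculation.

**Lemma 4** (compare [6]). *We have $\min(a,b)-\varepsilon\ln2\le\phi_\varepsilon(a,b)<\min(a,b)$. With $\theta=(1+e^{(a-b)/\varepsilon})^{-1}$,*
$$\nabla\phi_\varepsilon=\begin{pmatrix}\theta\\1-\theta\end{pmatrix},\qquad \nabla^2\phi_\varepsilon=-\frac{\theta(1-\theta)}{\varepsilon}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Let $\mathcal M$ be the set of nondecreasing 1-Lipschitz functions $m:R\to R$ with $m(0)=0$. It is convex, and compact under locally uniform convergence. Define
$$[x,y]_m=x+m(y-x).$$
This point lies in the box spanned by $x$ and $y$, is nondecreasing in both, and commutes with shifts. Let $S$ consist of those $m\in\mathcal M$ for which $[x,y]_m\in B$ whenever $B$ is a basic set and $x,y\in B$. It contains $0$ and the identity.

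**Lemma 5.** *If the library is connected, then $S$ is connected.*

*Proof.* Let $E$ be a finite set of requirements $[x,y]_m\in B$, and let $S_E\subset\mathcal M$ be the compact set they define. Let $D$ consist of $0$ and all differences $y_i-x_i$ that occur in $E$. Regard the values $m(s)$, $s\in D$, as variables.

Each requirement is a constraint given by a copy of an atom or pair. The conditions defining $\mathcal M$ are bounds and difference constraints. Hence the restrictions of $S_E$ to $D$ form the feasible set of an instance, which is connected.

Piecewise linear interpolation, extended by constants, maps this set continuously into $S_E$. Each $m\in S_E$ is joined to its interpolant by a line segment in $S_E$. Thus $S_E$ is connected. So is $S$, the intersection of this downward directed family of compact connected sets. □

Let $\mathcal Q$ consist of all atoms and, for each pair, of $\pm G$, $\pm H$ and all functions $\phi_\varepsilon(G+r,H+r')$.

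**Lemma 6.** *For $g\in\mathcal Q$, every point has a neighborhood in which*
$$g([x,y]_m)\le\max\{g(x),g(y)\}\qquad\text{for all } m\in S. \tag{5}$$

*Proof.* For atoms this is the definition of $S$. Consider a pair. If $G(x)=G(y)=r$, choose $r'$ below all values of $H$ on the box spanned by $x,y$. The corresponding basic set shows that $G([x,y]_m)=r$.

Now work near a point where, say, $\partial_iG>0$, and let $G(x)\le G(y)$. Increase $x_i$ to obtain $x'$ with $G(x')=G(y)$. Then $G([x,y]_m)\le G([x',y]_m)=G(y)$. The other sign and order, and the functions $-G$ and $\pm H$, are treated alike.

Finally, put $z=[x,y]_m$ and $F=(G,H)$. As $\phi_\varepsilon$ is increasing, it suffices to show $F(z)\le F(x)$ or $F(z)\le F(y)$. This follows from the above if $F(x)$ and $F(y)$ are comparable. Otherwise, say $G(x)<G(y)$ and $H(y)<H(x)$. The basic set with $r=G(x)$, $r'=H(y)$ contains both points. So $G(z)=G(x)$ or $H(z)=H(y)$, and (5) for $G$ and $H$ gives the claim. □

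## 3. Convergence Analysis and an Exact Algorithm

In Lemmas 7–10 the library is connected.

A *test* consists of $g\in\mathcal Q$, a point $x$ and a direction $d$ with $p^Td=0$, where $p=\nabla g(x)$. Its *curvature* and *measure* are
$$q=d^T\nabla^2g(x)d,\qquad \mu=\sum_{i:\,d_i\ne0}p_i\,\delta_{|d_i|},$$
where $\delta_s$ is the unit mass at $s>0$. We first show that tests whose measures cancel cannot have negative total curvature.

**Lemma 7.** *If finitely many tests and weights $\lambda_t\ge0$ satisfy $\sum\lambda_t\mu_t=0$, then $\sum\lambda_tq_t\ge0$.*

*Proof.* Suppose otherwise. Along with each test include the one with direction $-d$, with the same weight. Introduce one variable $u_s$ for each nonzero number $s$ occurring as an entry of a direction, and put $u_0=0$. For the test $t=(g,x,d)$ let
$$g_t(u)=g(x_1+u_{d_1},\dots,x_k+u_{d_k})-g(x).$$
Then $\sum\lambda_t\nabla g_t(0)=0$. The vector $\bar u_s=s$ satisfies $\nabla g_t(0)^T\bar u=0$ and $\bar u^T\nabla^2g_t(0)\bar u=q_t$.

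Replace $\lambda$ by a vertex minimizing $\sum\lambda_tq_t$ subject to $\lambda\ge0$, $\sum\lambda_t=1$ and $\sum\lambda_t\nabla g_t(0)=0$. Number its support $1,\dots,N$. The gradients $\nabla g_t(0)$, $t<N$, are then independent, and their common kernel $Z$ is also annihilated by $\nabla g_N(0)$.

Put $L=\sum\lambda_tg_t$. Since $\bar u\in Z$, the restriction of $\nabla^2L(0)$ to $Z$ has a nonzero negative eigenspace $Z_-$. Let $\Pi$ be the orthogonal projection onto $Z_-$.

Near $0$, the manifold $g_1=\dots=g_{N-1}=0$ is a graph $\iota(z)=z+O(\|z\|^2)$ over $Z$, with $\iota(z)-z\perp Z$. On it, $\lambda_Ng_N=L$. Hence there is $c>0$ such that, for small $\rho$, the map $\iota$ sends the sphere of radius $\rho$ in $Z_-$ into
$$Y=\{u:\ \|u\|_\infty\le2\rho,\ \ g_t(u)\le0\ (t<N),\ \ g_N(u)\le-c\rho^2\}.$$
By Lemma 6, $Y$ is closed under all means in $S$ when $\rho$ is small.

For $u\in Y$ we have $\nabla g_t(0)^Tu\le O(\rho^2)$ for every $t$. A strictly positive combination of these numbers vanishes, so $\operatorname{dist}(u,Z)=O(\rho^2)$. If $\Pi u=0$, Taylor's formula would give $L(u)\ge-o(\rho^2)$, whereas $L(u)\le-\lambda_Nc\rho^2$. Thus $\Pi$ has no zero on $Y$.

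Fix $z^0$ on the sphere. The maps
$$z\longmapsto\Pi\,[\iota(z^0),\iota(z)]_m,\qquad m\in S,$$
send the sphere into $Z_-\setminus\{0\}$ and depend continuously on $m$. Their homotopy class is locally constant, hence constant by Lemma 5. But $m=0$ gives a constant map and the identity gives the inclusion. These are not homotopic. □

Averaging over the length of the direction now produces the parameter $\kappa$.

**Lemma 8.** *After a reflection if necessary, one of the following holds.*

*(A) For some $\kappa\in R$, all tests satisfy*
$$q\ge\kappa\sum_ip_id_i^2. \tag{6}$$

*(B) Every gradient $p$ of every member of $\mathcal Q$ has at most one positive entry, and for some $\kappa\in[-\infty,\infty]$:*

- *if $\kappa$ is finite, (6) holds for all tests with $d\ge0$;*
- *if $\kappa=+\infty$, then $p_i>0$ implies $\sum_jp_j\ge0$;*
- *if $\kappa=-\infty$, then $p_i>0>p_j$ implies $p_i+p_j\le0$.*

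*Proof.* If some gradient has two positive entries and some gradient has two negative entries, we use all tests and prove (A). Otherwise, after reflection, no gradient has two positive entries. Then we use only tests with $d\ge0$ and prove (B).

Let $K$ be the convex cone generated by the measures of the tests in use. Put $\omega_s=\delta_s/s$ and
$$\Sigma=\{\rho>0:\ \omega_{\rho s}-\omega_s\in K\text{ for all }s>0\}.$$
This is a multiplicative semigroup. If $p_i>0$ and $J$ is a nonempty set of indices with $p_j<0$, call $\rho=\sum_{j\in J}|p_j|/p_i$ a *slope*. The test with $d_i=\rho s$, $d_j=s$ on $J$, and other entries zero shows that every slope is in $\Sigma$.

*Step 1: case (A).* Two positive entries with ratio $\alpha$ give $\omega_s+\omega_{\alpha s}\in K$ for all $s$. Two negative entries with ratio $\beta$ give $-\omega_s-\omega_{\beta s}\in K$. Both ratios can be inverted, so $\alpha/\beta,\beta/\alpha\in\Sigma$. For $\rho\in\Sigma$,
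$$(\omega_{\rho s}-\omega_s)+(\omega_s+\omega_{\alpha s})+(-\omega_{\rho s}-\omega_{\beta\rho s})=\omega_{\alpha s}-\omega_{\beta\rho s}.$$
Thus $\alpha/(\beta\rho)\in\Sigma$, and so $1/\rho\in\Sigma$. Hence $\Sigma$ is a group.

Suppose that all ratios $p_j/p_i$ are locally constant where $p_i\ne0$. Then $q=0$ for tests with $p\neq0$, and $q\ge0$ for tests with $p=0$ by Lemma 7. So (A) holds with $\kappa=0$. Otherwise some ratio fills an interval, so $\Sigma$ contains an interval and equals $(0,\infty)$. Then $K$ contains all differences $\omega_s-\omega_{s'}$, and therefore all $\pm\omega_s$. It is the space of all finitely supported signed measures.

*Step 2: case (B).* If all slopes are at most one, take $\kappa=+\infty$. If all are at least one, take $\kappa=-\infty$. If all ratios $p_j/p_i$ are locally constant where $p_i>0$, take $\kappa=0$: then $q=0$ at such points, while at the other points $\mu=0$ and Lemma 7 applies.

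In the remaining case, the additive semigroup $\ln\Sigma$ contains an interval, hence a half-line. It also has elements of both signs, so it is $R$. Every test measure has the form $\sum p_id_i\omega_{d_i}$ with $\sum p_id_i=0$. Therefore $K$ is the linear span of the measures $\omega_s-\omega_1$.

*Step 3: averaging.* We may now assume that $K$ is a linear space. Define
$$\pi(\mu)=\inf\Big\{\sum\lambda_tq_t:\ \sum\lambda_t\mu_t=\mu,\ \lambda_t\ge0\Big\}.$$
Since $-\mu$ also has a representation, Lemma 7 shows that $\pi$ is finite. It is sublinear. Let $T_\sigma\delta_s=\delta_{\sigma s}$. Replacing $d$ by $\sigma d$ gives $\pi(T_\sigma\mu)=\sigma^2\pi(\mu)$.

By the Hahn–Banach and Tychonoff theorems, the linear functionals $\ell\le\pi$ form a nonempty convex set, compact under pointwise convergence. The maps $\ell\mapsto\sigma^{-2}\ell\circ T_\sigma$ are commuting continuous affine self-maps of this set. By the Markov–Kakutani theorem they have a common fixed point $\ell$.

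In case (A), $\ell(\delta_s)=\kappa s^2$ with $\kappa=\ell(\delta_1)$. In case (B), the function $w(s)=\ell(\omega_s-\omega_1)$ satisfies $w(\sigma s)=w(\sigma)+\sigma w(s)$. Interchanging $s$ and $\sigma$ gives $w(s)=\kappa(s-1)$ for some $\kappa$. In both cases $q\ge\pi(\mu)\ge\ell(\mu)=\kappa\sum p_id_i^2$. □

Fix the alternative and the value of $\kappa$ from Lemma 8. We extend each gradient by $p_0=-\sum_jp_j$. If $\kappa=+\infty$, a nonzero extended gradient has exactly one positive entry, whose index is locally constant.

We next pass from derivatives to sets. For case (A), compare the second-order test for quasiconvexity in [23].

**Lemma 9.** *Sublevel sets of atoms are $\kappa$-convex in case (A) and upper $\kappa$-convex in case (B).*

*Proof.* Let $\gamma(t)=g(z(t))$ along a $\kappa$-segment, traversed upward in case (B).

*The case $\kappa>-\infty$.* Both properties survive intersections. By Sard's theorem it suffices to treat $B=\{g\le r\}$ for a regular value $r$. Let $x,y\in B$, let $V$ be the box they span, and choose $\eta>0$ with $\nabla g\ne0$ on $V\cap\{r\le g\le r+\eta\}$.

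We claim that if a segment in $V\cap\{g\le r+\eta\}$ starts in $B$ and leaves it, then it ends outside $B$. In case (B), we claim also that the gradient at its end is positive in a coordinate that has increased.

Consider a maximal interval on which $\gamma>r$. It contains a point with $\gamma'>0$. For finite $\kappa$, put $d=z'$. Formula (3) gives
$$\gamma'=p^Td,\qquad \gamma''=d^T\nabla^2g\,d-\kappa\sum p_id_i^2.$$
Where $\gamma'>0$, choose $j$ with $|p_j|$ maximal and set $\tilde d=d-(\gamma'/p_j)e_j$. Then $p^T\tilde d=0$. In case (B), $\tilde d\ge0$: this is clear if $p_j<0$, and otherwise $\tilde d_j=-\sum_{i\ne j}p_id_i/p_j\ge0$. Since $|p_j|$ is bounded below, (6) for $\tilde d$ yields $\gamma''\ge-C\gamma'$. Thus $\gamma'$ stays positive to the end of the segment, which proves the claim.

For $\kappa=+\infty$, $\gamma'$ is the sum of the $p_j$ over the moving coordinates. The index $i$ of the positive extended entry is constant on the interval. If $\gamma'>0$, then $i\ne0$ and coordinate $i$ is moving. It keeps moving until the end, so afterwards $\gamma'\ge\sum_{j\ge1}p_j\ge0$. The claim follows again.

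The set $B\cap V$ is a feasible set, hence connected. In case (B), assume first that $x\le y$. The points $y'\in B\cap V$ whose segment from $x$ lies in $B$ form a closed subset containing $x$. By the claim and continuity of segments, this subset is also open. So it contains $y$.

For arbitrary $x,y\in B$ in case (B), consider the closed subset of those $y'\in B\cap V$ with $x\vee y'\in B$. For $y''\in B\cap V$ near such a point, the segments from $x$ and from $y''$ to $x\vee y''$ stay below level $r+\eta$. They increase disjoint sets of coordinates. If $x\vee y''\notin B$, the claim gives two positive gradient entries, which is impossible. So this subset is open too, and $x\vee y\in B$.

*The case $\kappa=-\infty$.* Let $x\le y$, and suppose $\gamma'>0$ at a point $w$ of the segment that is not a breakpoint. Put $J=\{j:w_j<y_j\}$. By Lemma 8, $p_i(w)>0$ for one $i\in J$, and $p_j(w)=0$ for the other $j\in J$.

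This sign pattern defines an open set, because $p_j/p_i$ is either zero or at most $-1$. On that set, $\partial_jp_i=\partial_ip_j=0$ for $j\in J\setminus\{i\}$. Let
$$A=\{u:u_j=y_j\ (j\notin J)\},\qquad A'=\{u\in A:u_i=w_i\}.$$
The points of $A'$ with this pattern and with $p_i=p_i(w)$ form an open and closed subset. Hence $g=g(w)$ and $p_i>0$ throughout $A'$.

For $r$ slightly below $g(w)$, the connected set $A\cap\{g\le r\}$ misses $A'$ and has a point with $u_i<w_i$. It therefore misses $y$, and $g(y)\ge g(w)$. Any value of $\gamma$ above $g(x)$ is a limit of values at such points $w$. So $\gamma\le\max\{g(x),g(y)\}$. Since $A'$ contains $y-(y_i-w_i)e_i$, we also obtain the following: if $g(y)>g(x)$, then $g(y-\alpha e_i)<g(y)$ for some $\alpha>0$ and some $i$ with $x_i<y_i$.

Now let $x,y$ be arbitrary and suppose $z=x\vee y$ has $g(z)>\max\{g(x),g(y)\}$. Then there are $i\ne j$, $\alpha,\beta>0$ and $r<g(z)$ such that $h(s,t)=g(z-se_i-te_j)$ is at most $r$ at $(\alpha,0)$ and $(0,\beta)$. In $[0,\alpha]\times[0,\beta]$, the set $\{h\le r\}$ is connected and joins these corners. Hence the component of $\{h>r\}$ containing the origin misses the sides $s=\alpha$ and $t=\beta$.

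On the closure of this component, $st(h-r)$ has a positive maximum, necessarily at an interior point. There $h_s,h_t<0$, that is, $p_i,p_j>0$. This contradicts (B). □

It remains to identify the pairs. Let $\chi_1,\chi_2$ have positive derivatives. Up to exchanging $G$ and $H$, we use the following names. The indices are distinct, and in a max pair one of them may be $0$.

| Name | $G$ | $H$ | Constraint |
|---|---|---|---|
| max pair | $\chi_1(x_i-x_j)$ | $\chi_2(x_i-x_l)$ | $x_i=\max(x_j+\alpha,x_l+\beta)$ |
| bound pair | $\chi_1(-x_j)$ | $\chi_2(-x_l)$ | $0=\max(x_j+\alpha,x_l+\beta)$ |
| cap pair | $\chi_1(x_i-x_j)$ | $\chi_2(-x_j)$ | $x_j=\min(x_i+\alpha,\beta)$ |

**Lemma 10.** *In case (A) there is no pair. In case (B), every pair is a bound pair if $\kappa$ is finite, a max pair if $\kappa=+\infty$, and a bound or cap pair if $\kappa=-\infty$.*

*Proof.* Put $a=\nabla G(x)$ and $b=\nabla H(x)$. For any $\theta\in(0,1)$ and $\varepsilon>0$, suitable $r,r'$ give $\phi_\varepsilon(G+r,H+r')$ the gradient $p=\theta a+(1-\theta)b$ at $x$. Suppose that
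$$(a^Td)(b^Td)<0. \tag{7}$$
Choose $\theta$ with $p^Td=0$. By Lemma 4, these tests have $q\to-\infty$ as $\varepsilon\downarrow0$. Since $a,b$ are independent, some $d$ satisfies (7), which excludes (A).

In (B) with finite $\kappa$, no $d\ge0$ satisfies (7). The two-dimensional convex cone $\{(a^Td,b^Td):d\ge0\}$ therefore lies in $R^2_+$ or $R^2_-$. If $a,b\ge0$, then $a+b$ has only one positive entry, contrary to independence. So $a,b\le0$. As $-G,-H\in\mathcal Q$, each has just one nonzero entry.

Let $\kappa$ be infinite. Apply Lemma 8 to $\pm G$ and $\pm H$. It shows that the extended vectors $a,b$ are positive multiples of $e_i-e_j$ and $e_{i'}-e_{j'}$, with indices in $\{0,\dots,k\}$. Tests with $d\in\{0,1\}^k$ have $\mu=0$, so Lemma 7 excludes (7) for them. Hence $a,b$ have opposite signs in no extended coordinate.

If $\kappa=+\infty$, the extended vector $p$ has only one positive entry, so $i=i'$.

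If $\kappa=-\infty$, the case $i=i'=0$ is a bound pair, so let $i\ne0$. Then $i'\in\{0,i\}$. Letting $\theta\to1$ in the last condition of Lemma 8 gives $j'\in\{0,j\}$. If $i'=i$, symmetry gives $j\in\{0,j'\}$, so $j=j'$, contrary to independence. Thus $i'=0$ and $j'=j$, as in a cap pair.

In each case the directions of $a$ and $b$ belong to a finite set. By continuity they do not depend on $x$, which gives the stated forms. □

**Theorem 11.** *A library is connected if and only if, after a reflection if necessary, one of the following holds.*

*(I) It has no pair, and all basic sets are $\kappa$-convex for one $\kappa\in R$.*

*(II) All basic sets are upper $\kappa$-convex for one $\kappa\in[-\infty,\infty]$.*

*If it has pairs, $\kappa$ can be chosen so that they have the forms in Lemma 10.*

*Proof.* Both convexity properties pass to copies and intersections. In (I), two feasible points are joined by a segment. In (II), each is joined by a segment to their maximum. So the library is connected.

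Conversely, Lemmas 8–10 leave only the basic sets of pairs to be checked. A max constraint is preserved by $x\vee(y-t\mathbf 1)$ for $t\ge0$. A bound constraint is preserved by $\vee$ and holds on the whole box between comparable solutions. A cap constraint is preserved by $\vee$ and by $y\wedge(x+t\mathbf 1)$. If a level lies outside the range of $\chi_1$ or $\chi_2$, the basic set is empty or has the form $x_i-x_j=\text{const}$, which all these operations and segments preserve. □

We now return to the smoothing method.

**Theorem 12.** *A globally convergent library is connected, and its atoms satisfy (4).*

*Proof.* Minimizing $g(x+tb)$ over $t$ is an instance, with one extra variable fixed by bounds. Each stationary point is a KKT point for every $\varepsilon$. This proves (4).

Suppose that some feasible set is disconnected. After adding bounds, it is a disjoint union of nonempty compact sets $K_1,K_2$. Let $i$ be the first coordinate in which their lexicographic minima differ, and fix the earlier coordinates by bounds. We may then assume $\min_{K_1}x_i<\min_{K_2}x_i$.

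For $\delta>0$, form an instance with objective $x_i$ as follows. Relax every inequality by $\delta$. Give each argument of each complementarity constraint a new variable, required to be within $\delta$ of the variable it replaces. By compactness and Lemma 4, for all small $\delta$ and $\varepsilon$ the feasible set of (2) splits into two compact parts, near $K_1$ and $K_2$. On the second part, $x_i\ge\min_{K_1}x_i+c$ for a fixed $c>0$.

Take small $\varepsilon_k\downarrow0$, and let $v_k(\delta)$ be the minimum over the second part. These functions are nonincreasing, so they are all differentiable at some small $\delta$. Fix it, and let $x^k$ be a minimizer. For some $L_k$ and all small $t\ge0$, we have $v_k(\delta+t)\ge v_k(\delta)-L_kt$. Thus $(x^k,0)$ locally minimizes $x_i+L_kt$ over $t\ge0$ and the constraints with $\delta+t$ in place of $\delta$.

This auxiliary problem satisfies the Mangasarian–Fromovitz condition. Indeed, different pairs use disjoint variables. Within one pair the active gradients are independent, because $\phi_\varepsilon=0$ implies $G,H>0$. Increasing $t$ relaxes all the other constraints.

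Its multipliers make $x^k$ a KKT point of (2). The sequence is bounded, and none of its accumulation points is a global minimizer. □

Call a function *monotone* if none of its partial derivatives vanishes anywhere, after unused arguments are deleted. Put $\psi_\kappa(s)=(e^{\kappa s}-1)/\kappa$ and $\psi_0(s)=s$.

**Lemma 13.** *Let the library be connected, with monotone atoms satisfying (4), and let $\kappa$ be as in Lemma 8. Let $g\in\mathcal Q$ and $g(y)\le g(x)$, with $x,y$ comparable in case (B). Then*
$$\nabla g(x)^T\psi_\nu(y-x)\le0,\quad\text{with equality only if } g(y)=g(x). \tag{8}$$
*Here $\nu=\kappa$ if $\kappa$ is finite. Otherwise, (8) holds for all real $\nu$ sufficiently close to $\kappa$.*

*Proof.* By Lemma 10, the members of $\mathcal Q$ derived from pairs are monotone. They satisfy (4), since their derivative along a 0–1 vector is identically zero or nowhere zero. Assertion (8) is immediate for functions of one variable and, in case (B), for functions decreasing in every argument.

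Let $\kappa$ be finite. This observation covers the functions derived from pairs. For atoms, the inequality follows from Lemma 9, because (3) has initial velocity $\psi_\kappa(y-x)$. If $g(y)<g(x)$, it persists when a coordinate $y_i\ne x_i$ is perturbed in either direction. It is therefore strict.

Let $\kappa$ be infinite. Put $d=y-x$ and $p=\nabla g(x)$. We may assume $k\ge2$ and $p_1>0>p_j$ for $j>1$. Let $K=|\nu|$ be large, and let $\Delta$ be $K$ times the left side of (8).

If $\kappa=+\infty$, then $\Delta=\sum p_je^{Kd_j}-\sum p_j$. This is negative if $d_1<\max_{j>1}d_j$, or if $d_1<0$ and $\sum p_j>0$. In the remaining cases, Lemma 8 and (4) give
$$g(y)\ge g(x+d_1\mathbf 1)\ge g(x).$$
Equality forces $d=d_1\mathbf 1$ and $d_1\sum p_j=0$, so $\Delta=0$.

If $\kappa=-\infty$, then $\Delta=\sum p_j(1-e^{-Kd_j})$. First let $0\ne d\ge0$, so that $d_j>0$ for some $j>1$. The limit of $\Delta$ is negative unless this $j$ is unique, $d_1>0$ and $p_1+p_j=0$. In that case, Lemma 8 and (4) make $g$ constant on $x+t(e_1+e_j)$, $t\ge0$. Both $\Delta$ and $g(y)-g(x)$ then have the sign of $d_1-d_j$.

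Next let $d\le0$. If $d_1<d_j$ for all $j>1$, then $\Delta<0$. Otherwise $d_j\le d_1$ for some $j>1$, and
$$g(y)\ge g(x+d_1(e_1+e_j))\ge g(x).$$
Equality forces $d=d_1(e_1+e_j)$ and $d_1(p_1+p_j)=0$, so $\Delta=0$. □

**Theorem 14.** *For a library with monotone atoms, the following are equivalent.*

*(a) It is globally convergent.*

*(b) For every instance and every $\varepsilon>0$, each KKT point of (2) is a global minimizer of (2).*

*(c) Up to reflection it satisfies (I) or (II), and its atoms satisfy (4).*

*Proof.* By Lemma 4, (2) is a relaxation of (1), and limits of its feasible points as $\varepsilon\downarrow0$ are feasible for (1). Hence (b) implies (a). Theorems 11 and 12 show that (a) implies (c).

Assume (c), so that the library is connected. Let $x$ be a KKT point of (2), and suppose a feasible $y$ has $f(y)<f(x)$. Let $g_0=f$, and let $g_1,\dots,g_N$ be the constraint functions with positive multipliers. These are copies of members of $\mathcal Q$, and
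$$\sum_{t=0}^N\lambda_t\nabla g_t(x)=0,\qquad\lambda_t>0,\qquad g_t(y)\le g_t(x). \tag{9}$$
In case (A), summing (8) contradicts (9), since the inequality is strict for $t=0$. The same contradiction arises in case (B) once we show that $x$ and $y$ are comparable on the arguments of each $g_t$. If $\kappa$ is infinite, one $\nu$ serves for all the finitely many uses of Lemma 13.

Put $z=x\vee y$. Each underlying function increases in at most one argument and decreases in the others, so $g_t(z)\le g_t(x)$. By (8) and (9),
$$\nabla g_t(x)^T\psi_\nu(z-x)=0,\qquad g_t(z)=g_t(x)\qquad\text{for all }t.$$
Suppose $y$ exceeds $x$ in some argument of $g_t$. The first equality shows that it does so in the argument with positive partial derivative. There $y=z$. In the other arguments $y\le z$, and the function is strictly decreasing. Since $g_t(y)\le g_t(z)$, we get $y=z\ge x$ on all arguments of $g_t$, as required. □

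**Corollary 15.** *An affine library with at least one pair is globally convergent if and only if, up to reflection, every atom has at most one positive coefficient and one of the following holds.*

1. *All pairs are bound pairs.*
2. *All pairs are max pairs, and every atom with a positive coefficient has a nonnegative coefficient sum.*
3. *All pairs are bound or cap pairs, and the coefficients of every atom satisfy $p_i+p_j\le0$ whenever $p_i>0>p_j$.*

*Proof.* Necessity follows from Theorem 12 and Lemmas 8 and 10. Conversely, the sublevel sets are closed under $\vee$, and the three conditions give (II) with $\kappa=0,+\infty,-\infty$, respectively. For the second, $g(x\vee(y-t\mathbf 1))\le\max\{g(x),g(y)\}$. For the third, $g$ does not increase along the segment while a coordinate with negative coefficient moves, and afterwards $g\le g(y)$. Affine atoms are monotone and satisfy (4), so Theorem 14 applies. □

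For max-plus problems with integer data, one subproblem is enough. Suppose the objective is a difference $x_i-x_j$, and all constraints have the form
$$x_i-x_j\le\alpha\qquad\text{or}\qquad 0\le x_i-x_j-\alpha\ \perp\ x_i-x_l-\beta\ge0, \tag{10}$$
with integers $\alpha,\beta$ and indices in $\{0,\dots,n\}$.

**Algorithm 16.**

*Step 1.* Choose $0<\varepsilon<1/((n+1)\ln2)$, and compute a KKT point $x$ of (2).

*Step 2.* Choose $\theta\in[0,1)$ such that each $x_i+\theta$, $0\le i\le n$, has fractional part at least $\varepsilon\ln2$.

*Step 3.* Return $\hat x=\lfloor x+\theta\mathbf 1\rfloor$.

**Proposition 17.** *If Step 1 yields a KKT point, then Step 2 is possible and $\hat x$ is a global minimizer of (1).*

*Proof.* The excluded values of $\theta$ have measure at most $(n+1)\varepsilon\ln2<1$. Rounding is nondecreasing and commutes with integer shifts and maxima. By Lemma 4, $\max(x_j+\alpha,x_l+\beta)\in[x_i-\varepsilon\ln2,x_i]$, so this maximum rounds to $\hat x_i$. Thus $\hat x$ is feasible, and $f(\hat x)<f(x)+1$.

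Any feasible $y$ has a feasible integer rounding $\hat y$ with $f(\hat y)\le f(y)$, as averaging over the rounding shift shows. Theorem 14 gives $f(x)\le f(\hat y)$. Both $f(\hat x)$ and $f(\hat y)$ are integers, so $f(\hat x)\le f(y)$. □

*Remark 18.* With $X=e^{x/\varepsilon}$, the smoothed complementarity constraint in (10) becomes linear:
$$X_i\ge e^{\alpha/\varepsilon}X_j,\qquad X_i\ge e^{\beta/\varepsilon}X_l,\qquad X_i\le e^{\alpha/\varepsilon}X_j+e^{\beta/\varepsilon}X_l.$$
Here the method of [6] reproduces the known lifting of tropical polyhedra [14]. That a finite base suffices for such liftings is known for payoff games [24].

## 4. Examples and Comparison

*Example 19 (beyond B-stationarity).* Minimize $-x_1$ subject to
$$0\le x_1\perp x_1-x_2\ge0,\qquad -1\le x_2\le1.$$
The solution is $(1,1)$. The point $(0,-\frac12)$ is a local minimizer, satisfies MPCC-LICQ, and is S- and B-stationary. It is the limit of the KKT points $(t,-\frac12)$ of the Kanzow–Schwartz relaxation [5], whose feasible set replaces complementarity by $0\le\min(G,H)\le t$. By Corollary 15, KKT points of (2) can accumulate only at $(1,1)$. So a globally convergent class may contain nonglobal local minimizers, which the smoothing removes.

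*Example 20 (a sharp threshold).* Take the pair of Example 19 and add the atom $x_1-\rho x_2$ with $\rho>0$. For $\rho\le1$ the library is globally convergent. For $\rho>1$, the system
$$x_1=\max(0,x_2),\qquad x_2\le\rho x_1-1$$
has two components, $x_2\le-1$ and $x_2\ge1/(\rho-1)$. Global convergence then fails by Theorem 12.

*Example 21 (the second family is needed without pairs).* The atoms $x_1-2x_2$, $2x_1-x_2$ and $-e^{x_1}-e^{x_2}$ satisfy Theorem 14(c), with (II) and $\kappa=0$. In (I), the first two would force $\kappa=0$, but the third has nonconvex sublevel sets. All KKT points in this class are optimal, although no exponential substitution makes all its constraints convex.

*Example 22 (connectedness alone is insufficient).* The atom $-x_1-x_2^3$ is decreasing, so together with bounds and differences it forms a connected library. It violates (4). The origin is a nonoptimal KKT point for minimizing $x_1$ subject to $-x_1-x_2^3\le0$.

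## 5. Final Remarks

We have classified the smooth shift-invariant libraries whose feasible sets are all connected, and shown that global convergence of the Chen–Wan method is confined to them. For monotone atoms, Theorem 14 gives an exact criterion. Its sufficiency argument needs only positive partial derivatives of the smoothing function. It therefore also covers the Scholtes relaxation [3], written with $a+b-\sqrt{(a-b)^2+4\varepsilon^2}$.

The results concern whole classes and exact KKT points. An individual problem outside these classes may still be solved globally. We give no running-time bound, and feasibility of (10) already encodes mean payoff games [25]. An exact convergence criterion for nonmonotone atoms remains open, as does the classification without shift invariance.
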